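# Continuous Updating Score Tests with Any Number of Reflection Invariant Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of the continuous updating GMM objective function is a standard basis for identification-robust inference. With proportionally many moment conditions, its null distribution has been derived for the linear instrumental variables model, under an independence restriction on the first stage errors. We derive it for general nonlinear models. The moment conditions must be symmetrically distributed, but no model is imposed on how the Jacobian depends on them. We give an exactly unbiased variance estimator. The resulting score test has correct asymptotic size at any identification strength, whether the number of moments is fixed or grows up to proportionally with the sample size. When this number grows, the score and the Anderson–Rubin statistic are jointly normal, and we bound the approximation error in finite samples. Kleibergen's uncorrected test is valid when the number of moments is a vanishing fraction of the sample size. Otherwise it can overreject, even in the linear model where it has been reported to be conservative.

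*Keywords*: score test, many moment conditions, weak identification, Stein's method.
*JEL codes*: C12, C26.

## 1 Introduction

The continuous updating (CU) objective function of Hansen, Heaton and Yaron (1996) supplies two tests that remain valid under weak identification. Its level gives the Anderson–Rubin (AR) statistic (Stock and Wright, 2000), and its score gives the K statistic of Kleibergen (2005). The score test is attractive when the number of moment conditions $k$ is large, because its degrees of freedom equal the number of parameters $p$.

The difficulty with large $k$ lies in the estimated $k\times k$ weighting matrix. Newey and Windmeijer (2009) treat nonlinear models under conditions that make this matrix consistent, and need $k^3/n\to0$ in the heteroskedastic linear model. Wang, Chan and Ye (2025) add nuisance functions and retain a consistency condition. In the linear instrumental variables (IV) model, jackknife score tests allow $k$ to be proportional to the sample size $n$ (Matsushita and Otsu, 2024; Ligtenberg, 2023; Crudu, Mellace and Sándor, 2026). Other tests cover both fixed and growing $k$ (Navjeevan, 2023; Lim, Wang and Zhang, 2024). These procedures need no symmetry, but they give up the CU weighting matrix and are developed for the linear model.

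The closest work is Boot and Ligtenberg (2025), henceforth BL. They observe that the weighting matrix does not change when the sign of an observation's moment vector is flipped. If these vectors are symmetrically distributed, one can condition on the matrix, and the AR statistic becomes a quadratic form in random signs. Their Theorem 2 adds the score and states a joint normal limit. That theorem is confined to the linear IV model with $k/n\to\lambda\in(0,1)$. It requires symmetric structural errors, first stage errors that are linear in them up to an independent remainder, leverages bounded away from one, and a bounded largest eigenvalue of the sample variance matrix of the moments.

This paper keeps the symmetry of the moment conditions and removes the other restrictions just listed. Our main result, Theorem 1, covers nonlinear models under fourth moment bounds and two nondegeneracy conditions. It shows that a single score statistic has a $\chi^2(p)$ limit along every sequence $k$, at any identification strength. It gives the joint normal limit with the AR statistic whenever $k\to\infty$, and it validates the uncorrected K test whenever $k/n\to0$. Theorems 2 and 3 give more general conditions and a finite sample error bound. To our knowledge, these are the first identification-robust results for the CU score in general nonlinear models with proportionally many moments.

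We also show that the variance correction is needed for validity. Lemma 1 of BL states that the many instrument terms in the variance of the score are negative. We give a design that satisfies its hypotheses and in which a nominal 5% K test rejects a true null about 25% of the time.

Our proofs take the conditioning on signs from Efron (1969) and BL. We combine it with Stein's method, controlling a statistic by its first and second leave-one-out differences as in Chatterjee (2008, 2009); see Sølvsten (2020) for an application to many instruments. To handle a variance estimator with a random limit, we use a discrete version of the approach to mixed normal limits in Nourdin, Nualart and Peccati (2016).

**Structure.** Section 2 presents the variance estimator and the main results. Section 3 specializes to the linear IV model and gives the counterexample. Section 4 concludes. Appendix A contains the proofs.

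**Notation.** We write $\iota$ for the vector of ones, $e_l$ for the $l$th unit vector and $\odot$ for the entrywise product. $D_x$ is the diagonal matrix built from a vector $x$. For a square matrix $A$, $\operatorname{dg}(A)$ is its vector of diagonal entries and $\dot A=A-D_{\operatorname{dg}(A)}$. The Euclidean and Frobenius norms are $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. The value of the constant $C$ may change from line to line, and w.p.a.1 means with probability approaching one.

## 2 The continuous updating score under reflection invariance

Let $g_i(\beta)\in\mathbb R^k$, $i=1,\dots,n$, be moment functions of a parameter of fixed dimension $p\le k$. Both $k$ and the distribution of the data may depend on $n$. Everything is evaluated at the true value $\beta_0$, with $g_i=g_i(\beta_0)$ and $J_i=\partial g_i(\beta_0)/\partial\beta'$. Let $G$ have rows $g_i'$, and put
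$$\Omega=G'G,\qquad P=G\Omega^{-1}G',\qquad M=I-P,\qquad w=M\iota,\qquad \hat D=\sum_iw_iJ_i .$$
The AR statistic, half its gradient, and Kleibergen's statistic are
$$\mathrm{AR}=\iota'P\iota,\qquad S=\hat D'\Omega^{-1}G'\iota,\qquad K=S'(\hat D'\Omega^{-1}\hat D)^{-1}S .$$
We study $T=(\mathrm{AR}-k,\,S')'$.

### 2.1 The invariance assumption

**Assumption 1 (Reflection invariance).** Conditional on a possibly trivial $\sigma$-field $\mathcal Z$, the pairs $(g_i,J_i)$ are independent across $i$, each $g_i$ has the same distribution as $-g_i$, and each $J_i$ has finite fourth moments. The matrix $\Omega$ is nonsingular w.p.a.1.

No symmetry is asked of $J_i$.

**Example 1 (Nonlinear IV).** Let $g_i(\beta)=z_i\varepsilon_i(\beta)$, for instance with $\varepsilon_i(\beta)=y_i\exp(-x_i'\beta)-1$. Reflection invariance holds if $\varepsilon_i(\beta_0)$ is symmetric given $z_i$. It also holds for skewed errors if $z_i$ is symmetric and independent of them.

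**Example 2 (Nonsmooth moments).** The proofs never use that $J_i$ is a derivative. For the median IV and panel tobit moments discussed by BL, $J_i$ can be a smoothed derivative with a nonrandom bandwidth, subject to the regularity conditions below.

**Example 3 (Clustered moments).** If the cluster sums of $(g_i,J_i)$ satisfy our assumptions, the results apply with $n$ equal to the number of clusters. BL cover only the AR statistic in this case.

Let $r_1,\dots,r_n$ be Rademacher variables, independent of each other and of the data. Define $\mathcal G=\sigma(\mathcal Z,r_1g_1,\dots,r_ng_n)$ and write $\mathrm E_*=\mathrm E[\,\cdot\mid\mathcal G]$. Given $\mathcal G$, the pairs $\xi_i=(r_i,J_i)$ are independent, $r_i$ is still Rademacher, and $g_i$ is $r_i$ times a fixed vector. In particular, $\Omega$, $P_{ii}$ and $P_{ij}^2$ are fixed.

### 2.2 An unbiased variance estimator

For $\theta\in\mathbb R^p$, let $B$ be the $n\times n$ matrix with entries $B_{ij}=\theta'J_i'\Omega^{-1}g_j$. Then $\theta'S=\iota'MB\iota=\sum_{i,j,l}M_{ij}B_{il}$. Because $BM=0$, the terms with $j=l$ sum to zero. Hence
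$$\theta'S=\sum_{i\ne l}(M_{ii}B_{il}+M_{il}B_{ii})+\sum_{i,j,l\text{ distinct}}M_{ij}B_{il},\qquad \mathrm{AR}-k=\sum_{i\ne l}P_{il}.\tag{1}$$
We call the summands *terms*, indexed by $(i,l)$ or $(i,j,l)$. Given $\mathcal G$, a term depends only on the $\xi$'s whose indices it contains. It depends on its last index, and on its middle index if there is one, only through multiplication by the corresponding sign.

Let $\mathbf X_l\in\mathbb R^{p+1}$ be the sum of the terms of $T$ whose last index is $l$. Let $\boldsymbol\Delta_l$ be the sum of the terms that contain $l$ in any position. Our estimator is
$$\hat\Sigma=\frac12\sum_l(\mathbf X_l\boldsymbol\Delta_l'+\boldsymbol\Delta_l\mathbf X_l').\tag{2}$$

**Lemma 1.** *Under Assumption 1, and where $\Omega$ is nonsingular, $\mathrm E_*T=0$ and $\mathrm E_*\hat\Sigma=\Sigma:=\operatorname{var}(T\mid\mathcal G)$.*

*Proof.* We have $T=\sum_l\mathbf X_l$, and $\mathbf X_l$ has mean zero given $\mathcal G$ and $(\xi_j)_{j\ne l}$. Since $T-\boldsymbol\Delta_l$ does not depend on $\xi_l$, it follows that $\mathrm E_*[\mathbf X_lT']=\mathrm E_*[\mathbf X_l\boldsymbol\Delta_l']$. Sum over $l$. ∎

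The estimator has a closed form. For a scalar linear combination of $T$, let $X$ and $\Delta$ be the $n$-vectors that collect the same combination of $\mathbf X_l$ and $\boldsymbol\Delta_l$. Put
$$b=B\iota,\quad u=B'w,\quad d=\operatorname{dg}(B),\quad f=\operatorname{dg}(MB),\quad \nu=\dot M\iota .$$
For $\mathrm{AR}-k$ we have $X=-\nu$ and $\Delta=-2\nu$. For $\theta'S$, the terms with $l$ in last, middle and first position sum respectively to
$$\sum_{i\ne l}(B_{il}w_i+M_{il}d_i-M_{il}B_{il}),\qquad\sum_{i\ne l}M_{il}(b_i-d_i-B_{il}),\qquad w_lb_l .$$
Completing the sums gives
$$\begin{aligned}X&=u+Md-f-d\odot w,\\ \Delta&=u+Mb+\nu\odot b-2f-d\odot w+2\operatorname{dg}(M)\odot d .\end{aligned}\tag{3}$$
Kleibergen's variance estimator for $\theta'S$ is $u'u$, and ours is $X'\Delta$. Let $\Sigma_S$ and $\hat\Sigma_S$ be the lower right $p\times p$ blocks of $\Sigma$ and $\hat\Sigma$, and define
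$$\mathrm{LM}=S'\hat\Sigma_S^{-1}S .$$

### 2.3 Main result

Write $U_i=J_i-\mathrm E[J_i\mid g_i]$.

**Assumption 2.** The $\sigma$-field $\mathcal Z$ is trivial, and:

- (a) $\mathrm E(a'g_i)^4+\mathrm E\|J_i'a\|^4\le C$ for all $i$ and all unit vectors $a\in\mathbb R^k$;
- (b) $\min_i\lambda_{\min}(\Omega-g_ig_i')\ge n/C$ w.p.a.1;
- (c) $\lambda_{\min}\big(n^{-1}\sum_i\operatorname{var}(\operatorname{vec}U_i)\big)\ge1/C$.

Part (a) is a moment bound. Part (b) rules out redundant moments, also after one observation is dropped. Part (c) says that the Jacobian is not determined by the moments, and plays the role of a nonsingular error variance in the linear model. The mean $\mathrm EJ_i$ may be zero, or have a different order of magnitude in each direction.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold as $n\to\infty$, for any sequence $k\ge p$.*

- *(a) $\mathrm{LM}\to_d\chi^2(p)$.*
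- *(b) If $k\to\infty$, then $\hat\Sigma^{-1/2}T\to_dN(0,I_{p+1})$.*
- *(c) If $k/n\to0$, then $K\to_d\chi^2(p)$.*

*Proof.* See Appendix A.4. ∎

The theorem applies along arbitrary sequences of distributions. The size of the LM test therefore converges to its nominal level uniformly over $k$ and over any class in which the assumptions hold uniformly.

Assumption 2(b) is compatible with any limit $k/n\to\lambda<1$ and with unbounded errors. Take $g_i=z_i\varepsilon_i$ with independent standard normal $z_i$ and $\varepsilon_i$. For small $c$, a fraction larger than $\lambda$ of the observations have $|\varepsilon_i|>c$, and (b) follows from the exponential bound on the smallest singular value of a Gaussian matrix (Davidson and Szarek, 2001). If $\lambda>0$, then $\lambda_{\max}(\Omega/n)\ge\max_i\varepsilon_i^2\|z_i\|^2/n$ diverges. This design is therefore excluded by Assumption 7(d) of BL.

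### 2.4 General conditions

Theorem 1 follows from two results that also allow conditioning on exogenous variables. Let $\sigma^2=\operatorname{var}(\mathrm{AR}\mid\mathcal G)=2\sum_iP_{ii}M_{ii}$, let $\Sigma_{S|A}$ be the Schur complement of $\sigma^2$ in $\Sigma$, and let $\bar p=\max_iP_{ii}$. Define
$$\gamma_i=\Omega^{-1/2}g_i,\qquad q_i=\Omega^{-1/2}J_i\Sigma_S^{-1/2},\qquad\mu=\sum_i(M_{ii}I-\gamma_i\gamma_i')\mathrm E_*q_i ,$$
and $\Lambda=\sum_i\mathrm E_*[J_i'\Omega^{-1}J_i]$. Our conditions involve three $\mathcal G$-measurable quantities:
$$\rho=\operatorname{tr}(\Sigma_{S|A}^{-1}\Lambda),\qquad\kappa=\sum_{i,j}\mathrm E_*\|q_i'q_j\|^2,\qquad\delta=\sum_i\mathrm E_*\|q_i\|^4+\sum_i\|\gamma_i'\mu\|^4+\bar p\,\kappa .$$

**Assumption 3.** $\Sigma$ is nonsingular w.p.a.1, $\rho=O_p(1)$, and $\delta\to_p0$.

The bound on $\rho$ excludes a degenerate score. The first two parts of $\delta$ are Lyapunov ratios. The third is small if either the leverages or $\kappa$ are small, which allows one condition to cover few and many moments. Under Assumption 2 we show that $\kappa=O_p(1/k)$ and $\delta=O_p(n^{-1/2})$.

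Let $d_W$ denote the Wasserstein-1 distance between a conditional distribution given $\mathcal G$ and $N(0,1)$.

**Theorem 2.** *Let Assumption 1 hold and put $\eta=(\kappa+\delta+\sigma^{-2})^{1/4}$. On the event that $\Omega$ and $\Sigma$ are nonsingular, $\rho\le\bar\rho$ and $\eta\le1$,*
$$\sup_{\|t\|=1}d_W(t'\Sigma^{-1/2}T)+\mathrm E_*\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\eta ,$$
*where $C$ depends only on $\bar\rho$ and $p$. If Assumption 3 holds and $\eta\to_p0$, then $\hat\Sigma^{-1/2}T\to_dN(0,I_{p+1})$.*

*Proof.* See Appendix A.2. ∎

With few weak moments, the score is not asymptotically normal and $\hat\Sigma_S$ has a random limit. The next result includes this case. Write
$$\Theta=\Sigma_S^{-1/2}\hat\Sigma_S\Sigma_S^{-1/2},\qquad\Theta_K=\Sigma_S^{-1/2}\hat D'\Omega^{-1}\hat D\,\Sigma_S^{-1/2}.$$

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

- *(a) If $\|\Theta^{-1}\|=O_p(1)$, then $\mathrm{LM}\to_d\chi^2(p)$. This condition holds whenever $\kappa\to_p0$.*
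- *(b) If $\kappa\sum_iP_{ii}^2\to_p0$, then $\Theta-\Theta_K\to_p0$.*

*Proof.* See Appendix A.3. ∎

## 3 The linear IV model

Let $g_i=z_i\varepsilon_i$ with $\varepsilon_i=y_i-x_i'\beta_0$, so that $J_i=-z_ix_i'$. Let $Z$ have rows $z_i'$ and put $V=Z\Omega^{-1}Z'$.

**Corollary 1.** *Let Assumption 1 hold with $\mathcal Z=\sigma(Z)$, and suppose that:*

- *(a) $\|V\|_{\rm op}=O_p(1)$, $\sum_i\mathrm E[\|x_i\|^2\mid Z]=O_p(n)$ and $\sum_i\mathrm E[\|x_i\|^4\mid Z]=o_p(n^2)$;*
- *(b) $\max_l\|\sum_i(1-2P_{ii})V_{il}\varepsilon_l\,\mathrm E_*x_i\|^2=o_p(n)$;*
- *(c) $\|\Sigma^{-1}\|=O_p(1/n)$.*

*Then $\hat\Sigma^{-1/2}T\to_dN(0,I_{p+1})$ and $\mathrm{LM}\to_d\chi^2(p)$.*

*Proof.* See Appendix A.5. ∎

This is the conclusion of Theorem 2 in BL, with our variance estimator. Their Assumptions 5 and 7 imply (a), and their decomposition of the first stage errors is not needed. Conditions (b) and (c) differ from theirs, for the following reasons.

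Condition (b) is their Assumption 7(c) with the weights $1-2P_{ii}$ inserted. These weights appear in the linear part of the score. Given (a) and (c), condition (b) is necessary for conditional normality, as we show in Appendix A.5.

BL derive (c) from their other assumptions, but it does not follow from them. Group the observations in pairs, with one dummy instrument per pair scaled by $\sqrt n$. Let the $\varepsilon_i$ be Rademacher and the $x_i$ independent standard normal. Their Assumptions 5–7 hold. In each pair, either the errors agree and both $w_i$ vanish, or the errors differ and the moments sum to zero. The score is therefore identically zero.

We now turn to the uncorrected test.

**Proposition 1.** *Let $m\ge5$ be an integer and $c_0<3-8/m$. There is a linear IV design with $p=1$ and $k/n=1/m$ that satisfies Assumptions 5–7 of BL and the hypotheses of their Lemma 1, in which*
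$$K\to_dc\,\chi^2(1)\ \text{ for some }c>c_0,\qquad\mathrm{LM}\to_d\chi^2(1).$$

*Proof.* See Appendix A.5. ∎

At the 5% level, the limiting rejection probability of the K test can thus exceed 16% when $m=8$, and 25% when $m$ is large. This contradicts Lemma 1 of BL, which implies $c\le1$. Its proof treats matrices of the form $aa'bb'+bb'aa'$ as positive semidefinite, which they need not be. Their result that the fixed-$k$ AR test is conservative is not affected.

## 4 Conclusion

Under reflection invariance, the CU score supports identification-robust inference in nonlinear models without a model for the Jacobian and without a choice between few and many moment asymptotics. The estimator (2) agrees asymptotically with Kleibergen's when $k/n\to0$ and corrects it otherwise. Our results concern the null distribution and rely on symmetry. We do not study power, and we do not claim that the rate in Theorem 2 is optimal.

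## Appendix A Proofs

### A.1 Preliminary results

We work conditionally on $\mathcal G$, with $\Omega$ and $\Sigma$ nonsingular, and write $\langle Y\rangle=(\mathrm E_*Y^4)^{1/4}$. For $s\in\{2,4\}$, $\|\cdot\|_s$ is the $\ell_s$ norm of a vector and the Schatten norm of a matrix. Thus $\|A\|_2=\|A\|$ and $\|A\|_{\rm op}\le\|A\|_4$. We also use the norm $\|A\|_c=(\sum_l\|Ae_l\|^4)^{1/4}$, which satisfies
$$\|A\|_c\le\|A\|_4,\qquad\|AP\|_c^4\le\bar p\,\|A\|_4^4 .\tag{A.1}$$
The first bound holds because $\|Ae_l\|^2$ is a diagonal entry of $A'A$. For the second, square and sum the inequality $\|APe_l\|^2\le P_{ll}^{1/2}\|A'APe_l\|$.

The next lemma is a standard type of Efron–Stein inequality; compare Boucheron et al. (2005).

**Lemma 2.** *Let $Y$ be a vector-valued function of independent $\xi_1,\dots,\xi_n$, and suppose that $Y-Y_j$ does not depend on $\xi_j$. For $s\in\{2,4\}$ and an absolute constant $C$,*
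$$\mathrm E\|Y-\mathrm EY\|^s\le C\,\mathrm E\Big(\sum_j\|Y_j\|^2\Big)^{s/2}.$$

*Proof.* With $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, the martingale differences of $Y$ are $\mathrm E[Y_j\mid\mathcal F_j]-\mathrm E[Y_j\mid\mathcal F_{j-1}]$. This settles $s=2$. For $s=4$, Burkholder's (1988) inequality bounds the fourth moment of a Hilbert space valued martingale by an absolute constant times the second moment of its sum of squared increments. Put $a_j=\|Y_j\|^2$, let $\alpha_j$ be its conditional expectation along either filtration $(\mathcal F_j)$ or $(\mathcal F_{j-1})$, and let $A=\sum_j\alpha_j$. Then
$$\mathrm EA^2\le2\sum_j\mathrm E\Big[a_j\sum_{i\le j}\alpha_i\Big]\le2\,\mathrm E\Big[A\sum_ja_j\Big].$$
Hence $\mathrm EA^2\le4\,\mathrm E(\sum_ja_j)^2$, which completes the proof. ∎

For a scalar linear combination $W$ of $T$, define two $n\times n$ matrices with zero diagonals. For $j\ne l$, $F_{jl}$ is the sum of the terms of $X_l$ that contain $j$, and $H_{jl}$ is the sum of the terms of $W$ that contain both $j$ and $l$. Then $X_l-F_{jl}$ and $\Delta_l-H_{jl}$ do not depend on $\xi_j$.

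For the rest of this subsection, $W=\theta'\Sigma_S^{-1/2}S$ for a unit vector $\theta$. Thus $\mathrm E_*W^2=1$ and $B_{ij}=h_i'\gamma_j$ with $h_i=q_i\theta$. Note that $B=BP$, $(BB')_{ij}=h_i'h_j$ and $Mu=0$. Put $c=\dot B\iota=b-d$.

**Second differences.** The term with indices $(j,l)$ and the terms with indices $(j,\cdot,l)$ and $(\cdot,j,l)$ give
$$F_{jl}=(M_{jj}B_{jl}+M_{jl}d_j)+B_{jl}(\nu_j-M_{jl})+\{(MB)_{jl}-M_{jj}B_{jl}-M_{jl}d_l\}.$$
The terms in which $j$ and $l$ fill the first two of three positions sum to $M_{jl}(c_j+c_l-B_{jl}-B_{lj})$. Therefore
$$\begin{aligned}F&=MB+R,&R&=-D_f+D_d\dot M-\dot MD_d+D_\nu\dot B-\dot M\odot B,\\ H&=MB+B'M+\tilde R,\quad&\tilde R&=R+R'+D_c\dot M+\dot MD_c-\dot M\odot(B+B').\end{aligned}\tag{A.2}$$

We have $\|\dot M\|_{\rm op}\le1$ and $|d_l|,|f_l|\le\|Be_l\|$. The diagonal part of $D_\nu B$ has no larger Schatten norm than $D_\nu B$. Next, write $B=\tilde BD_x$, where $x_l=\|Be_l\|$ and the columns of $\tilde B$ have norm at most one. The rows of $\dot M$ also have norm at most one, so Cauchy–Schwarz gives $\|\dot M\odot\tilde B\|_{\rm op}\le1$. Hence $\|\dot M\odot B\|_s\le\|x\|_s$. Altogether, for $s\in\{2,4\}$,
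$$\|R\|_s+\|\tilde R\|_s\le C\Big\{\Big(\sum_l\|Be_l\|^s\Big)^{1/s}+\|D_\nu B\|_s+\|c\|_s\Big\}.\tag{A.3}$$

Given $\xi_i$ and $\xi_j$, each of $\nu_i$ and $c_i$ is a Rademacher sum plus at most one fixed summand. The squared coefficients add up to at most $P_{ii}$ and $\|h_i\|^2$, respectively. Khintchine's inequality gives
$$\mathrm E_*[\nu_i^8\mid\xi_i,\xi_j]\le CP_{ii}^4,\qquad\mathrm E_*[c_i^8\mid\xi_i,\xi_j]\le C\|h_i\|^8 .\tag{A.4}$$
Expand the norms as sums over $i,j$ and apply Hölder's inequality. Since $\|D_\nu B\|_4^4=\sum_{i,j}\nu_i^2\nu_j^2(h_i'h_j)^2$, this yields
$$\mathrm E_*\|D_\nu B\|_4^4\le C\bar p^2\kappa,\quad\mathrm E_*\|c\|_4^4\le C\sum_i\mathrm E_*\|h_i\|^4,\quad\mathrm E_*(\|D_\nu B\|+\|c\|)^s\le C\,\mathrm E_*\|B\|^s .\tag{A.5}$$

**The linear part.** Given $\xi_l$, only the terms with indices $(i,l)$ have nonzero mean. These equal $\gamma_l'(M_{ii}I-\gamma_i\gamma_i')h_i$. Thus $W$, $X_l$ and $\Delta_l$ have the same conditional mean given $\xi_l$, namely
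$$\ell_l=\gamma_l'\mu\theta-(1-2P_{ll})\gamma_l'\mathrm E_*h_l .\tag{A.6}$$
This is $r_l$ times a constant, so $\sum_l\ell_l^2\le\mathrm E_*W^2=1$. Lemma 2, applied given $\xi_l$, shows that
$$\mathrm E_*|X_l-\ell_l|^s\le C\,\mathrm E_*\|Fe_l\|^s,\qquad\mathrm E_*|\Delta_l-\ell_l|^s\le C\,\mathrm E_*\|He_l\|^s .\tag{A.7}$$

**Lemma 3.** *Let $\bar\mu=\mu\Sigma_S^{1/2}$. For an absolute constant $C$,*
$$\Sigma_S\preceq\Sigma_{S|A}+C\Lambda,\qquad\bar\mu'\bar\mu\preceq2\Sigma_S+2\Lambda,\qquad\Sigma_S\preceq C(\bar\mu'\bar\mu+\Lambda).$$

*Proof.* Apply Lemma 2 to $W-\sum_l\ell_l$ with $Y_l=\Delta_l-\ell_l$. By (A.7), (A.2), (A.3) and (A.5),
$$\mathrm E_*\Big(W-\sum_l\ell_l\Big)^2\le C\,\mathrm E_*\|H\|^2\le C\,\mathrm E_*\|B\|^2=C\,\theta'\Sigma_S^{-1/2}\Lambda\Sigma_S^{-1/2}\theta .$$
The AR statistic is uncorrelated with each $\ell_l$, which gives the first claim. For the other two, use $1=\sum_l\ell_l^2+\mathrm E_*(W-\sum_l\ell_l)^2$ and (A.6), together with $\sum_l(\gamma_l'\mu\theta)^2=\|\mu\theta\|^2$ and $\sum_l(\gamma_l'\mathrm E_*h_l)^2\le\mathrm E_*\|B\|^2$. ∎

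In the next two lemmas $\rho\le\bar\rho$ and $\delta\le1$, and $C$ may depend on $\bar\rho$ and $p$. Since $\sum_i\mathrm E_*\|q_i\|^2\le\rho$, independence gives $\kappa\le\mathrm E_*(\sum_i\|q_i\|^2)^2\le\bar\rho^2+1$. In particular,
$$\langle\|B\|\rangle\le C,\qquad\langle\|B\|_4\rangle\le\kappa^{1/4}\le C .\tag{A.8}$$

**Lemma 4.**

- *(a) Each of $\|R\|_4$, $\|\tilde R\|_4$, $\|F\|_c$, $\|F'\|_c$, $\|H\|_c$, $\|X\|_4$ and $\|\Delta\|_4$ satisfies $\langle\,\cdot\,\rangle\le C\delta^{1/4}$.*
- *(b) $Q=\|X-u\|+\|\Delta-u-Mb\|$ satisfies $\langle Q\rangle\le C\bar p^{1/2}$ and $\mathrm E_*Q^2\le C(\kappa\sum_lP_{ll}^2)^{1/2}$.*
- *(c) $\langle\|X\|\rangle+\langle\|u\|\rangle+\langle\|\Delta\|\rangle\le C$.*

*Proof.* (a) By (A.1), $\|MB\|_c\le\|B\|_c\le\bar p^{1/4}\|B\|_4$, and
$$\|B'M\|_c\le\|B'\|_c+\|B'P\|_c\le\Big(\sum_i\|h_i\|^4\Big)^{1/4}+\bar p^{1/4}\|B\|_4 .$$
With (A.2), (A.3) and (A.5), this proves the five matrix bounds. The two vector bounds follow from (A.7), because (A.6) gives $\sum_l\ell_l^4\le C\delta$.

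(b) By (3) and $w=\operatorname{dg}(M)+\nu$,
$$Q\le C(\|d\|+\|f\|+\|\nu\odot d\|+\|\nu\odot c\|).$$
We have $d_l^2\le P_{ll}\|h_l\|^2$ and $f_l^2=(e_l'MBPe_l)^2\le P_{ll}\|B'Me_l\|^2$. With (A.4), it follows for $s\in\{2,4\}$ that $\mathrm E_*Q^s\le C\,\mathrm E_*Y^{s/2}$, where
$$Y=\sum_lP_{ll}\big(\|B'e_l\|^2+\|B'Me_l\|^2\big).$$
Clearly $Y\le2\bar p\|B\|^2$. By Cauchy–Schwarz and (A.1), also $Y\le2(\sum_lP_{ll}^2)^{1/2}\|B\|_4^2$. Now use (A.8).

(c) The vector $(r_lX_l)_{l\le n}$ has norm $\|X\|$, and its mean $(r_l\ell_l)_{l\le n}$ has norm at most one. Its $j$th entry does not depend on $\xi_j$. Lemma 2 therefore applies with $Y_j=(r_lF_{jl})_{l\le n}$ and gives $\langle\|X\|\rangle\le1+C\langle\|F\|\rangle$. This is bounded by (A.2), (A.3), (A.5) and (A.8). The bounds for $u$ and $\Delta$ follow from (b) and $\langle\|b\|\rangle\le C$. ∎

For any linear combination of $T$, let $v=X'\Delta$ be its estimated variance. Define
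$$\nabla_j=v-\sum_{l\ne j}(X_l-F_{jl})(\Delta_l-H_{jl}),$$
so that $v-\nabla_j$ does not depend on $\xi_j$. Multiplying out gives
$$\nabla=F\Delta+HX+\zeta,\qquad\zeta_j=X_j\Delta_j-\sum_lF_{jl}H_{jl},\qquad\|\zeta\|\le\|X\|_4\|\Delta\|_4+\|F'\|_c\|H\|_c .\tag{A.9}$$

**Lemma 5.** *Let $\nabla$ belong to $\theta'\Sigma_S^{-1/2}S$, and let $X^\dagger$ be the vector $X$ for any unit vector $\theta^\dagger$. Then*
$$\mathrm E_*\|\nabla\|^2\le C(\kappa+\delta)^{1/2},\qquad\mathrm E_*|X^{\dagger\prime}\nabla|\le C\delta^{1/4}.$$

*Proof.* By (A.2), (A.8) and Lemma 4(a), $\langle\|F\|_4+\|H\|_4\rangle\le C(\kappa+\delta)^{1/4}$ and $\mathrm E_*\|\zeta\|^2\le C\delta$. With (A.9) and Lemma 4(c), this proves the first bound. For the second, (A.2) and (A.9) give
$$X^{\dagger\prime}\nabla=(MX^\dagger)'B(\Delta+X)+(BX^\dagger)'MX+X^{\dagger\prime}(R\Delta+\tilde RX+\zeta).$$
Since $Mu=0$, Lemma 4(b) gives $\langle\|MX\|\rangle+\langle\|MX^\dagger\|\rangle\le C\bar p^{1/2}$. By Hölder's inequality, the first two summands have absolute mean at most $C\bar p^{1/2}\kappa^{1/4}\le C\delta^{1/4}$. The third has absolute mean at most $C\delta^{1/4}$ by Lemma 4. ∎

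### A.2 Proof of Theorem 2

For $(\mathrm{AR}-k)/\sigma$ we have $\Delta=2X=-2\nu/\sigma$ and $H=2F=-2\dot M/\sigma$. Since $\|\dot M\|^2=\sigma^2/2$ and $\|\dot M\|_{\rm op}\le1$, we get $\|F\|_4^4\le\sigma^{-2}$. Since $\mathrm E_*\nu_l^4\le3(P_{ll}M_{ll})^2$, we also get $\langle\|X\|\rangle\le C$ and $\langle\|X\|_4\rangle\le C\sigma^{-1/2}$.

By Lemma 3, $\Sigma_S\preceq(1+C\rho)\Sigma_{S|A}$. The squared multiple correlation between AR and $S$ is therefore bounded away from one. It follows that, for a unit vector $t$, the variable $W=t'\Sigma^{-1/2}T$ is a linear combination of $(\mathrm{AR}-k)/\sigma$ and the entries of $\Sigma_S^{-1/2}S$ with coefficients bounded by $C$. The objects $X,\Delta,F,H$ are linear in these coefficients. Hence, by Lemma 4, (A.2) and (A.8),
$$\langle\|X\|+\|\Delta\|\rangle\le C,\qquad\langle\|X\|_4+\|\Delta\|_4+\|F\|_4+\|H\|_4\rangle\le C\eta .$$
Lemmas 1 and 2 and (A.9) now give $\mathrm E_*(v-1)^2\le C\,\mathrm E_*\|\nabla\|^2\le C\eta^2$. As $v=t'\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}t$, polarization proves the bound on the estimator.

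By Lemma 2.4 of Chen, Goldstein and Shao (2011), $d_W(W)$ is at most the supremum of $|\mathrm E_*[\psi'(W)-W\psi(W)]|$ over functions with $|\psi'|\le1$ and $|\psi''|\le2$. As in the proof of Lemma 1,
$$\mathrm E_*[W\psi(W)]=\sum_l\mathrm E_*\big[X_l\{\psi(W)-\psi(W-\Delta_l)\}\big].$$
A Taylor expansion around $W$ gives
$$d_W(W)\le\mathrm E_*|v-1|+\mathrm E_*\big[\|X\|\,\|\Delta\|_4^2\big]\le C\eta .$$

Now let Assumption 3 hold and $\eta\to_p0$. The conditional characteristic function of $\Sigma^{-1/2}T$ converges in probability to that of $N(0,I)$, so $\Sigma^{-1/2}T\to_dN(0,I)$. Moreover, $(1-o_p(1))\Sigma\preceq\hat\Sigma\preceq(1+o_p(1))\Sigma$. Put $O=\hat\Sigma^{-1/2}\Sigma^{1/2}$. Then $\operatorname{tr}(O'O)\to_pp+1$. Since the square root is operator monotone, also $\operatorname{tr}O\to_pp+1$. Thus $\|O-I\|\to_p0$, and the last claim follows. ∎

### A.3 Proof of Theorem 3

*Part (a).* Put $S^\circ=\Sigma_S^{-1/2}S$, and set $(S^\circ,\Theta)$ to zero where it is undefined. By polarization, each entry of $\Theta$ is a fixed linear combination of variance estimates $v$ for unit vectors $\theta$. Let $N_l$ be the matrix formed by the same combinations of the $\nabla_l$. Then $\Theta-N_l$ does not depend on $\xi_l$.

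On $\{\rho\le\bar\rho,\ \delta\le1\}$, Lemmas 1, 2 and 5 give $\mathrm E_*\|\Theta-I\|^2\le C(\kappa+\delta)^{1/2}\le C$. So $(S^\circ,\Theta)$ is tight, and $\Theta\to_pI$ if $\kappa\to_p0$.

Fix a unit vector $t$, a real number $s$, and a smooth compactly supported function $\phi$ on the symmetric matrices. Let $W=t'S^\circ$ and $\psi(x,A)=e^{\mathrm isx}\phi(A)$. As before,
$$\mathrm E_*[W\psi(W,\Theta)]=\sum_l\mathrm E_*\big[X_l\{\psi(W,\Theta)-\psi(W-\Delta_l,\Theta-N_l)\}\big].$$
Expand around $(W,\Theta)$. The first and second derivatives of $\psi$ are bounded, so the remainder is at most $C\min(y,y^2)\le Cy^{3/2}$, where $y=|\Delta_l|+\|N_l\|$. Since $\sum_lX_l\Delta_l=t'\Theta t$, Hölder's inequality and Lemmas 4 and 5 give, on the same event,
$$\begin{aligned}\big|\mathrm E_*[(W-\mathrm is\,t'\Theta t)\psi(W,\Theta)]\big|&\le C\,\mathrm E_*\Big\|\sum_lX_lN_l\Big\|+C\,\mathrm E_*\Big[\|X\|_4\Big(\|\Delta\|^2+\sum_l\|N_l\|^2\Big)^{3/4}\Big]\\&\le C\delta^{1/4}.\end{aligned}$$
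The left side is always bounded by a constant, and Assumption 3 makes it $o_p(1)$. The unconditional expectation therefore tends to zero.

Let $(S_\infty,\Theta_\infty)$ be any subsequential limit in distribution. Since $\mathrm E\|S^\circ\|^2\le p$, we may pass to the limit and obtain, for all $t$, $s$ and $\phi$,
$$\mathrm E\big[(t'S_\infty-\mathrm is\,t'\Theta_\infty t)\,e^{\mathrm is\,t'S_\infty}\phi(\Theta_\infty)\big]=0 .$$
Applied with $\phi(A)\exp(s^2t'At/2)$ in place of $\phi(A)$, this identity says that
$$s\mapsto\mathrm E\big[\exp(\mathrm is\,t'S_\infty+s^2t'\Theta_\infty t/2)\,\phi(\Theta_\infty)\big]$$
has derivative zero. As $\phi$ is arbitrary, $\mathrm E[e^{\mathrm is\,t'S_\infty}\mid\Theta_\infty]=\exp(-s^2t'\Theta_\infty t/2)$ almost surely. By continuity in $st$, this holds simultaneously for all $s$ and $t$.

Hence $\Theta_\infty\succeq0$, and $S_\infty$ is $N(0,\Theta_\infty)$ given $\Theta_\infty$. If $\|\Theta^{-1}\|=O_p(1)$, then $\Theta_\infty$ is nonsingular almost surely. The continuous mapping theorem gives $\mathrm{LM}=S^{\circ\prime}\Theta^{-1}S^\circ\to_d\chi^2(p)$.

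*Part (b).* For a unit vector $\theta$, the identity $Mu=0$ gives
$$\theta'(\Theta-\Theta_K)\theta=X'\Delta-u'u=(X-u)'\Delta+u'(\Delta-u-Mb).$$
On $\{\rho\le\bar\rho,\ \delta\le1\}$, Lemma 4 bounds its absolute conditional mean by $C(\kappa\sum_lP_{ll}^2)^{1/4}$. ∎

### A.4 Proof of Theorem 1

We work on the event $\mathcal E$ of Assumption 2(b), on which $k\le n$. Put $A_l=(\Omega-g_lg_l')^{-1}$. Then $\|\Omega^{-1}\|_{\rm op}\le\|A_l\|_{\rm op}\le C/n$, and the Sherman–Morrison formula gives
$$M_{ll}^{-1}=1+g_l'A_lg_l,\qquad\Omega^{-1}g_l=M_{ll}A_lg_l,\qquad A_l=\Omega^{-1}+\frac{\Omega^{-1}g_lg_l'\Omega^{-1}}{M_{ll}}\preceq\frac{\Omega^{-1}}{M_{ll}} .\tag{A.10}$$
If $Y_i$ is $g_i$, $J_i$ or $U_i$, then Assumption 2(a) and independence give
$$\mathrm E\|Y_i\|^4\le Ck^2,\qquad\mathrm E\Big\|\sum_iY_iY_i'\Big\|^2=\sum_{i,j}\mathrm E\|Y_i'Y_j\|^2\le Cn^2k .\tag{A.11}$$

**Step 1: the variance is nondegenerate.** Let $\theta$ be a unit vector. Given $G$, the AR statistic is fixed and $S$ is linear in the independent $J_i$. Therefore
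$$\theta'\Sigma_{S|A}\theta\ge\mathrm E_*\operatorname{var}(\theta'S\mid\mathcal G,G)=\sum_i\mathrm E_*\big[w_i^2(\theta'U_i'\Omega^{-1}G'\iota)^2\big].\tag{A.12}$$
Fix $i$ and condition on $\xi_i$. Put $\varphi_j=\theta'U_i'\Omega^{-1}g_j$ and $\tau=\sum_j\varphi_j^2=\theta'U_i'\Omega^{-1}U_i\theta$. Then $\sum_jM_{ij}\varphi_j=0$, $\sum_jM_{ij}^2=M_{ii}$ and $\varphi_i^2\le P_{ii}\tau$.

For $j\ne i$, the pair $(M_{ij},\varphi_j)$ is $r_j$ times a fixed pair. The product $(\sum_jM_{ij})^2(\sum_j\varphi_j)^2$ is unchanged when all pairs change sign, so we may attach an independent random sign to the $i$th pair as well. The conditional mean of this product is thus
$$M_{ii}\tau-2\sum_jM_{ij}^2\varphi_j^2 .$$
Call $i$ *regular* if $P_{ij}^2\le M_{ii}/3$ for all $j\ne i$. For such $i$,
$$\sum_jM_{ij}^2\varphi_j^2\le M_{ii}\big\{M_{ii}\varphi_i^2+(\tau-\varphi_i^2)/3\big\}\le\tfrac49M_{ii}\tau .$$
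The last step checks the endpoints $\varphi_i^2\in\{0,P_{ii}\tau\}$ and uses $(1-x)(x+1/3)\le4/9$. So a regular $i$ contributes at least $M_{ii}\mathrm E_*\tau/9$ to (A.12).

For a large constant $L$, let $I_L=\{i:\|g_i\|^2\le Lk\}$, and let $\mathcal I$ be the set of its regular elements. By (A.10), $M_{ii}\ge1/(1+CL)$ on $I_L$. Also $|P_{ij}|\le|g_i'A_jg_j|$, and $g_j$ is independent of $(g_i,A_j)$ for $i\ne j$. Hence $\mathrm E[P_{ij}^4\mathbf 1_{\mathcal E}]\le Ck^2/n^4$ and $\sum_{i\ne j}P_{ij}^4=O_p(1)$. It follows that $I_L\setminus\mathcal I$ has $O_p(1)$ elements.

The $p\times p$ matrices $\Psi_i=\mathrm E_*[U_i'U_i]$ are independent, with $\mathrm E\|\Psi_i\|^2\le Ck^2$. Assumption 2(c) gives $\sum_i\mathrm E\Psi_i\succeq nkI/C$. Since $\mathrm P(i\notin I_L)\le C/L^2$, restricting this sum to $I_L$ changes its mean by at most $Cnk/L$. The restricted sum deviates from its mean by $O_p(k\sqrt n)$, and $\max_i\|\Psi_i\|=O_p(k\sqrt n)$. For $L$ large enough, we conclude that $\sum_{i\in\mathcal I}\Psi_i\succeq nkI/C$ w.p.a.1.

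Let $\Xi=\sum_{i\in\mathcal I}\mathrm E_*[U_i\theta\theta'U_i']$. Uniformly in $\theta$, we have $\operatorname{tr}\Xi\ge nk/C$ w.p.a.1, and (A.11) gives
$$\operatorname{tr}(\Omega\Xi)\le\|\Omega\|\,\Big\|\mathrm E_*\sum_iU_iU_i'\Big\|=O_p(n^2k).$$
Cauchy–Schwarz gives $\operatorname{tr}(\Omega^{-1}\Xi)\ge(\operatorname{tr}\Xi)^2/\operatorname{tr}(\Omega\Xi)$. The right side of (A.12) is at least $\operatorname{tr}(\Omega^{-1}\Xi)/C$, so
$$\|\Sigma_S^{-1}\|_{\rm op}\le\|\Sigma_{S|A}^{-1}\|_{\rm op}=O_p(1/k).\tag{A.13}$$
Similarly, $\sum_{i\notin I_L}P_{ii}\le(C/n)\sum_{i\notin I_L}\|g_i\|^2\le Ck/L+O_p(k/\sqrt n)$. For large $L$ this is below $k/2$ w.p.a.1. Thus $\sigma^2\ge2\sum_{i\in I_L}P_{ii}M_{ii}\ge k/C$ w.p.a.1.

**Step 2: orders of magnitude.** By (A.11), $\operatorname{tr}\Lambda=O_p(k)$, so $\rho=O_p(1)$ by (A.13). In the same way,
$$\kappa\le\|\Sigma_S^{-1}\|_{\rm op}^2\|\Omega^{-1}\|_{\rm op}^2\,\mathrm E_*\Big\|\sum_iJ_iJ_i'\Big\|^2=O_p(1/k),$$
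$$\sum_i\mathrm E_*\|q_i\|^4=O_p(1/n),\qquad\bar p^2\le\sum_iP_{ii}^2=O_p(k^2/n).$$
Hence $\bar p\kappa=O_p(n^{-1/2})$ and $\kappa\sum_iP_{ii}^2=O_p(k/n)$.

**Step 3: the remaining part of $\delta$.** Put $\bar q_i=\mathrm E_*q_i$ and
$$\tilde\mu_l=\sum_{i\ne l}\big\{(1-g_i'A_lg_i)I-g_ig_i'A_l\big\}\mathrm E_*J_i,\qquad\mu_l=\Omega^{-1/2}\tilde\mu_l\Sigma_S^{-1/2}.$$
The pair $(A_l,\tilde\mu_l)$ is independent of $g_l$. By (A.10),
$$\mu-\mu_l=(M_{ll}I-\gamma_l\gamma_l')\bar q_l+M_{ll}^{-1}\sum_{i\ne l}\big(P_{il}^2I+P_{il}\gamma_i\gamma_l'\big)\bar q_i .$$
Using $\sum_{i\ne l}P_{il}^2=P_{ll}M_{ll}$ and $\sum_i\gamma_i\gamma_i'=I$, we obtain
$$\|\gamma_l'(\mu-\mu_l)\|\le3\max_i\|\gamma_l'\bar q_i\|,\qquad\|\mu-\mu_l\|\le3M_{ll}^{-1/2}\max_i\|\bar q_i\| .$$
The first bound gives $\sum_l\|\gamma_l'(\mu-\mu_l)\|^4\le81\sum_i\|\bar q_i\|^4=O_p(1/n)$. Lemma 3 gives $\|\mu\|^2\le2p+2\rho$, so the second bound gives $\max_lM_{ll}^{1/2}\|\mu_l\|=O_p(1)$.

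Let $\Pi_l$ be the orthogonal projection on the column space of $A_l^{1/2}\tilde\mu_l$. By (A.10),
$$\|\gamma_l'\mu_l\|=M_{ll}\|g_l'A_l\tilde\mu_l\Sigma_S^{-1/2}\|\le M_{ll}^{1/2}\|\mu_l\|\,\|\Pi_lA_l^{1/2}g_l\| .$$
The matrix $\Pi_lA_l^{1/2}$ has rank at most $p$ and is independent of $g_l$. Assumption 2(a) therefore gives $\mathrm E[\|\Pi_lA_l^{1/2}g_l\|^4\mathbf 1_{\mathcal E}]\le C/n^2$. We conclude that $\sum_l\|\gamma_l'\mu\|^4=O_p(1/n)$. Thus $\delta=O_p(n^{-1/2})$ and Assumption 3 holds.

**Step 4: conclusion.** If $k\to\infty$, then $\eta\to_p0$. Theorem 2 proves part (b), and $\Theta\to_pI$. By Theorem 3 and Step 2, parts (a) and (c) follow once $\|\Theta^{-1}\|=O_p(1)$. Every subsequence has a further subsequence along which $k$ diverges or is constant, so it remains to treat constant $k$. By Theorem 3(b), it then suffices to show that $\|\Theta_K^{-1}\|=O_p(1)$.

Let $D=\Omega^{-1/2}\hat D$. We have
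$$\hat D-\Omega^{1/2}\bar\mu=\sum_i(w_i-1)J_i+\sum_i(J_i-\mathrm E_*J_i)+\sum_i(P_{ii}I+g_ig_i'\Omega^{-1})\mathrm E_*J_i .$$
Since $\|w-\iota\|^2=\mathrm{AR}=O_p(1)$, the first sum is $O_p(\sqrt n)$. The second is $O_p(\sqrt n)$ by independence, and the third is $O_p(1)$. So $\|D-\bar\mu\|=O_p(1)$, and Lemma 3 gives $\Sigma_S\preceq CD'D+O_p(1)I$. As $\|\Omega\|=O_p(n)$, it is now enough to show that the smallest singular value of $n^{-1/2}\hat D$ is bounded away from zero in probability.

Given $G$, this matrix is a fixed matrix plus $n^{-1/2}\sum_iw_iU_i$, and $\max_i|w_i-1|\le(\bar p\,\mathrm{AR})^{1/2}\to_p0$. By Assumption 2(a),(c) and Chebyshev's inequality, the conditional variance of the vectorized sum has eigenvalues in $[1/C,C]$ w.p.a.1. Its Lyapunov ratio is $o_p(1)$. Its conditional law is therefore within $o_p(1)$ of a normal law with that variance, in the bounded Lipschitz metric.

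Consider such a normal $k\times p$ matrix, with an arbitrary mean. Given the other columns, each column has variance at least $I/C$. Because $k\ge p$, it lies within distance $x$ of their span with probability at most $Cx$. The smallest singular value is at least $p^{-1/2}$ times the smallest of these $p$ distances, and it is a Lipschitz function of the matrix. Hence the probability that the smallest singular value of $n^{-1/2}\hat D$ is below $x$ is at most $Cx+o(1)$. ∎

### A.5 Proofs for Section 3

**Proof of Corollary 1.** Here $\Lambda=\sum_iV_{ii}\mathrm E_*[x_ix_i']=O_p(n)$. Condition (c) then gives $\rho=O_p(1)$ and $\sigma^{-2}\to_p0$. Next,
$$\kappa\le\|\Sigma_S^{-1}\|_{\rm op}^2\sum_{i,j}V_{ij}^2\,\mathrm E_*\big[\|x_i\|^2\|x_j\|^2\big]\le\|\Sigma_S^{-1}\|_{\rm op}^2\|V\|_{\rm op}^2\sum_i\mathrm E_*\|x_i\|^4\to_p0 ,$$
and $\sum_i\mathrm E_*\|q_i\|^4\le p\kappa$. Since $\gamma_i\gamma_i'q_i=P_{ii}q_i$,
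$$\gamma_l'\mu=-\sum_i(1-2P_{ii})V_{il}\varepsilon_l\,\mathrm E_*x_i'\,\Sigma_S^{-1/2}.$$
By (b), (c) and Lemma 3, $\sum_l\|\gamma_l'\mu\|^4\le\|\mu\|^2\max_l\|\gamma_l'\mu\|^2\to_p0$. Theorems 2 and 3(a) apply. ∎

**Necessity of condition (b).** Under (a) and (c), Lemma 3 gives $\|\Sigma_S\|=O_p(n)$. If (b) fails, then by (A.6) there is a coordinate $W$ of $\Sigma_S^{-1/2}S$ for which $\max_l|\ell_l|$ does not tend to zero in probability. Let $l$ attain this maximum. The bound on $\|H\|_c$ in Lemma 4 does not use the part of $\delta$ that involves $\mu$, so (A.7) gives $\mathrm E_*(\Delta_l-\ell_l)^2\to_p0$. For bounded $t$, it follows that
$$\mathrm E_*e^{\mathrm itW}=\cos(t\ell_l)\,\mathrm E_*e^{\mathrm it(W-\Delta_l)}+o_p(1).$$
The first term vanishes at $t=\pi/(2|\ell_l|)$, which rules out a conditional standard normal limit.

**Proof of Proposition 1.** Split the sample into independent, identically distributed blocks of $2m$ observations. Each block has two instruments of its own, which are zero elsewhere. Within the block they equal
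$$z^{(1)}=(1,1,1,\dots,1;\ 0,\dots,0)',\qquad z^{(2)}=(1,-1,0,\dots,0;\ 1,\dots,1)',$$
where each half has length $m$. For a constant $s\ge1$, the errors are independent and symmetric, with values $\pm1$ in the first half and $\pm s$ in the second. The regressor $x_i$ equals $z_i^{(2)}$ plus independent $N(0,s^{-2})$ noise.

The block of $\Omega$ is $\operatorname{diag}(m,2+ms^2)$. Thus $P_{ii}\le2/m$, and $V$ is block diagonal with bounded entries. Multiplying the instruments by $\sqrt n$ changes none of the statistics, and after this rescaling the assumptions of BL hold for every fixed $s$.

Both $S$ and $\hat D'\Omega^{-1}\hat D$ are sums of i.i.d. block contributions, say $S_h$ and $V_h$, with $\mathrm ES_h=0$. The classical central limit theorem and the law of large numbers give $K\to_dc(s)\chi^2(1)$, where $c(s)=\mathrm ES_h^2/\mathrm EV_h$.

Let $s\to\infty$, and write $\bar\varepsilon$ for the average of the first $m$ errors in a block. The block's entries of $\Omega^{-1}G'\iota$ are $\bar\varepsilon$ and $O(1/s)$. Hence $w_i=1-\varepsilon_i\bar\varepsilon+O(1/s)$ in the first half, and $w_i=O(1)$ in the second. The first entry of $\hat D$ tends to $\bar\varepsilon(\varepsilon_1-\varepsilon_2)$ in $L^2$, and the second is bounded in $L^2$. Consequently
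$$S_h\to\bar\varepsilon^{\,2}(\varepsilon_1-\varepsilon_2)\ \text{ in }L^2,\qquad V_h\to\bar\varepsilon^{\,2}(\varepsilon_1-\varepsilon_2)^2/m\ \text{ in }L^1 .$$
Both limits vanish unless $\varepsilon_1\ne\varepsilon_2$. In that case $m\bar\varepsilon$ is a sum of $m-2$ independent signs, with second moment $m-2$ and fourth moment $(m-2)(3m-8)$. Therefore $c(s)\to(3m-8)/m$, and we fix $s$ so large that $c(s)>c_0$.

Finally, $\Sigma$ is $n/(2m)$ times the variance matrix of one block. This matrix is diagonal, because $S$ is odd and AR is even in the errors, and its diagonal entries are positive. Corollary 1 applies and gives $\mathrm{LM}\to_d\chi^2(1)$. ∎
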